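# A short convergence proof for enhanced Dai–Liao projection methods for monotone nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Waziri, Ahmed, Sabi'u and Halilu stated that $\liminf\|F(x_k)\|=0$ along the sequences generated by their first enhanced Dai–Liao method, when $F$ is uniformly monotone and Lipschitz continuous. We give a short proof that every infinite sequence generated by the method converges to a solution. The projection step is an eigenvector of the next search direction matrix, and this fact replaces the usual sufficient descent and boundedness estimates. Lipschitz continuity is not needed. The original description uses one symbol for the projection step and the trial step. Our main proof reads it as the former throughout. A supplementary argument, for Lipschitz $F$, covers the latter, and an example shows that a mixed reading makes the theorem false. The second method is covered when its spectral coefficient is retained; without that coefficient it can fail.

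**Keywords** Monotone equations · Dai–Liao method · Hyperplane projection · Global convergence

**Mathematics Subject Classification** 90C30 · 65K05 · 65H10

## 1 Introduction

Large systems of equations are often solved by methods that store a few vectors and use no derivatives. This paper concerns such methods for

$$F(x)=0,\qquad x\in\mathbf R^n, \tag{1.1}$$

where $F:\mathbf R^n\to\mathbf R^n$ is continuous and monotone, that is, $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y$.

Solodov and Svaiter [13] solved (1.1) by projecting each iterate onto a hyperplane that separates it from the solutions. Cheng [3] combined their technique with a conjugate gradient direction. Waziri et al. [14] used two directions of Dai–Liao type [4], written in Perry's matrix form [12], with parameters modelled on those of Babaie-Kafaki and Ghanbari [1]. Their main result [14, Theorem 3.1] is that the sequences generated by the first method satisfy

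$$\liminf_{k\to\infty}\|F(x_k)\|=0. \tag{1.2}$$

It assumes that $F$ has a zero and is Lipschitz continuous and uniformly monotone, the last being the standing assumption [14, (2.6)].

The usual proof of such a result begins with two estimates for the search direction $d_k$:

$$F(x_k)^Td_k\le-c\|F(x_k)\|^2,\qquad \|d_k\|\le C\|F(x_k)\|. \tag{1.3}$$

In [14] they are approached through the eigenvalues of a symmetrized matrix and a mean-value estimate for the secant correction. Ou and Li [11] gave a unified analysis of methods that satisfy (1.3); see the account of Jin et al. [9, Sect. 2]. Gonçalves and Menezes [6] and Kimiaei et al. [10] obtained general frameworks by imposing safeguards on the direction. Hamiss et al. [8] recently studied related Perry and Dai–Liao directions, again through descent and boundedness. The shortest earlier route known to us is thus to verify (1.3) and then apply the projection and line search argument of [13].

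Here we prove neither estimate. The step $x_k-x_{k-1}$ is parallel to the residual at the last trial point, and it is also an eigenvector of the matrix that defines $d_k$. Near a cluster point $\bar x$, a positive multiple of $d_k$ therefore tends to $-F(\bar x)$, and the line search forces $F(\bar x)=0$. No descent constant is needed, nor any upper bound on the secant correction, the Dai–Liao parameter or the direction. This matters for the parameter printed in [14], for which descent can fail.

The projection inequality and the use of the last rejected step come from [13]. The idea that short steps can bring a conjugate gradient method back to steepest descent is familiar from Gilbert and Nocedal [5]. There the memory term becomes small, whereas here it lines up with the residual. The eigenvector identity is elementary, but we have not seen it combined with the projection step in this way.

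Section 2 states the methods and resolves two ambiguities in their description. Section 3 proves convergence: Lemma 3.1 and Theorems 3.1 and 3.2 form the whole main proof and use no outside result. Section 4 gives examples that explain the form of the statements, and Sect. 5 concludes.

## 2 Preliminaries

We write $F_k=F(x_k)$ and use the Euclidean norm and the induced matrix norm. At iteration $k\ge1$ put

$$s=x_k-x_{k-1}. \tag{2.1}$$

Given a vector $w$ with $s^Tw\neq0$ and a number $t_k$, the Dai–Liao direction is

$$d_k=-H_kF_k,\qquad H_k=I-\frac{sw^T}{s^Tw}+t_k\frac{ss^T}{s^Tw}. \tag{2.2}$$

The vectors $s$ and $w$ depend on $k$; we omit their index.

**Algorithm 2.1**

**Step 0:** Choose $x_0\in\mathbf R^n$ and $\sigma,\rho\in(0,1)$. Put $k=0$.

**Step 1:** Stop if $F_k=0$. Otherwise take $d_0=-F_0$, or compute $d_k$ from (2.2) if $k\ge1$.

**Step 2:** Put $z_k=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ such that

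$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\|d_k\|^2. \tag{2.3}$$

**Step 3:** Stop if $F(z_k)=0$. Otherwise put

$$x_{k+1}=x_k-\lambda_kF(z_k),\qquad \lambda_k=\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}. \tag{2.4}$$

**Step 4:** Increase $k$ by one and return to Step 1.

Like (1.2), our theorems concern an *infinite run*, in which all these steps are carried out for every $k$. Termination of the line search is treated in Remark 3.2.

### 2.1 The first enhanced Dai–Liao method

Fix $p\ge\frac14$, $q\le0$ and $\xi>0$, and let $f=\frac12\|F\|^2$ unless stated otherwise. The secant vector is

$$w=y+\xi\frac{\max\{\varsigma,0\}}{\|s\|^2}\,s, \tag{2.5}$$

where

$$y=F_k-F_{k-1},\qquad \varsigma=2\big(f(x_{k-1})-f(x_k)\big)+s^T(F_{k-1}+F_k). \tag{2.6}$$

As in the proofs and experiments of [14], the auxiliary vector $\mu_{k-1}$ of that paper is taken to be $s$. The algorithm and convergence proof in [14] use the parameter

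$$t_k=p\frac{\|w\|^2}{\|s\|^2}-q\frac{(s^Tw)^2}{\|s\|^4}. \tag{2.7}$$

The derivation [14, (2.29)] multiplies it by the spectral coefficient $\|s\|^2/s^Tw$, which gives

$$t_k=p\frac{\|w\|^2}{s^Tw}-q\frac{s^Tw}{\|s\|^2}. \tag{2.8}$$

We cover both choices.

### 2.2 The second enhanced Dai–Liao method

The secant vector is again (2.5), with $\xi=3\kappa$ in the notation of [14]. The printed parameter is

$$t_k=p-q\frac{(s^Tw)^2}{\|s\|^2\|w\|^2}. \tag{2.9}$$

The derivation [14, (2.52)] multiplies it by $\|w\|^2/s^Tw$, and the product is exactly (2.8). With their spectral coefficients, the two methods thus form a single family.

### 2.3 The meaning of the step

In [14] the symbol $s$ stands for both $x_k-x_{k-1}$ and $\alpha_{k-1}d_{k-1}$, although the projection generally makes these vectors different. The proof there needs $y$ to be the change of $F$ over the step $s$, and it needs the direction to have the form (2.2); see [14, (2.30), (3.22)].

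Both requirements hold with the definitions above. They also hold if $x_k$ is replaced by $z_{k-1}$ in (2.1) and (2.6). We call this the *trial-step reading* and treat it in Proposition 3.1. Mixed readings are discussed in Sect. 4.

## 3 Convergence result

The hypotheses of [14] are the following. The main proof does not use the third.

**Assumption 3.1** $F$ is continuous and monotone, and has a zero.

**Assumption 3.2** For some $m>0$ and all $x,x'$, we have $(F(x)-F(x'))^T(x-x')\ge m\|x-x'\|^2$.

**Assumption 3.3** For some $L>0$ and all $x,x'$, we have $\|F(x)-F(x')\|\le L\|x-x'\|$.

We begin with the standard projection argument of [13], which does not depend on how the directions are chosen. Put $r_k=\|z_k-x_k\|=\alpha_k\|d_k\|$.

**Lemma 3.1** *Under Assumption 3.1, in any infinite run, $\|x_k-x^*\|$ is nonincreasing for every zero $x^*$ of $F$. Moreover, $x_{k+1}-x_k\to0$ and $r_k\to0$.*

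*Proof* The line search and monotonicity give

$$\sigma r_k^2\le F(z_k)^T(x_k-z_k)\le F_k^T(x_k-z_k)\le\|F_k\|\,r_k. \tag{3.1}$$

In particular $\lambda_k\ge0$. Since $F(z_k)^T(x_{k+1}-z_k)=0$, monotonicity also gives

$$(x_k-x_{k+1})^T(x_{k+1}-x^*)=\lambda_kF(z_k)^T(z_k-x^*)\ge0.$$

Therefore

$$\|x_k-x^*\|^2\ge\|x_{k+1}-x^*\|^2+\|x_{k+1}-x_k\|^2, \tag{3.2}$$

so $\{x_k\}$ is bounded and $x_{k+1}-x_k\to0$. By (3.1) and continuity, $\{z_k\}$ and $\{F(z_k)\}$ are bounded too. Hence $\sigma r_k^2\le F(z_k)^T(x_k-x_{k+1})\to0$. ∎

The next theorem allows any rule for choosing $w$ and $t_k$, subject to one condition.

**Theorem 3.1** *Let Assumption 3.1 hold. Suppose that an infinite run of Algorithm 2.1 satisfies, for some $\tau>0$ and all $k\ge1$,*

$$s^Tw>0,\qquad t_k\ge\tau\frac{\|w\|}{\|s\|}. \tag{3.3}$$

*Then $\{x_k\}$ converges to a zero of $F$.*

*Proof* Put

$$a_k=\frac{t_k\|s\|^2}{s^Tw},\qquad K_k=\frac{\|s\|\|w\|}{s^Tw}.$$

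By (3.3), $1\le K_k\le a_k/\tau$. The three terms of $H_k$ have norms $1$, $K_k$ and $a_k$, so $\|H_k/a_k\|\le1+2/\tau$.

Formula (2.2) shows that $H_ks=a_ks$, and by (2.4) the nonzero vector $s$ is a multiple of $F(z_{k-1})$. Thus $H_kF(z_{k-1})=a_kF(z_{k-1})$, and

$$e_k:=\frac{d_k}{a_k}=-F(z_{k-1})+\frac{H_k}{a_k}\big(F(z_{k-1})-F_k\big). \tag{3.4}$$

Choose a subsequence along which $x_k\to\bar x$, and take all limits along it. Lemma 3.1 gives $z_{k-1}\to\bar x$, so (3.4) gives $e_k\to-F(\bar x)$.

Suppose that $F(\bar x)\ne0$. Then $\alpha_k\le r_k/(\tau\|e_k\|)\to0$, so for large $k$ the step $\alpha_k/\rho$ was rejected in (2.3). After division by $a_k$, this says

$$-F\Big(x_k+\frac{z_k-x_k}{\rho}\Big)^Te_k<\frac{\sigma}{\rho}\,r_k\|e_k\|.$$

In the limit $\|F(\bar x)\|^2\le0$, a contradiction. So $\bar x$ is a zero. Since $\|x_k-\bar x\|$ is nonincreasing, the whole sequence converges to $\bar x$. ∎

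The main theorem of [14] follows, with a stronger conclusion.

**Theorem 3.2** *Let Assumptions 3.1 and 3.2 hold. Let $w$ be given by (2.5), and $t_k$ by (2.7) or (2.8). Then every infinite run of Algorithm 2.1 converges to the solution of (1.1). In particular, $\|F(x_k)\|\to0$.*

*Proof* We have $s^Tw\ge s^Ty\ge m\|s\|^2>0$, and hence $\|w\|\ge m\|s\|$. Since $q\le0$, condition (3.3) holds with $\tau=pm$ for (2.7), and with $\tau=p$ for (2.8). ∎

This completes the main proof. The rest of the section concerns variants.

**Remark 3.1** The same verification works for any $f$ and any admissible auxiliary vector $\mu_{k-1}$, because it uses only $s^Tw\ge s^Ty$. For (2.8), Assumption 3.2 serves only to ensure $s^Tw>0$. Theorem 3.1 also covers the parameter $t_k=\|w\|/\|s\|$ of [2] whenever $s^Tw>0$.

**Remark 3.2** Under Assumptions 3.1 and 3.2, the method with parameter (2.8) cannot break down, in either reading. Put $u=s^TF_k/s^Tw$. Completing the square, in the manner of Hager and Zhang [7], gives

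$$-F_k^Td_k\ge\|F_k\|^2-u\,w^TF_k+\tfrac14u^2\|w\|^2=\|F_k-\tfrac12uw\|^2.$$

If $F_k=\frac12uw$, multiplication by $s^T$ gives $u=0$, and so $F_k=0$. Thus $F_k^Td_k<0$ whenever $F_k\ne0$, and (2.3) holds for small $\alpha$. The next $s$ is then nonzero, so the next denominator is positive. For (2.7) there is no such guarantee (Example 4.2).

**Remark 3.3** The mean-value argument [14, (3.31)] for the second method treats $F$ as $\nabla f$. Suppose that the function $f$ in (2.6) does satisfy $\nabla f=F$, and that Assumptions 3.1–3.3 hold. Convexity gives $\varsigma\le s^Ty\le L\|s\|^2$, so $\|w\|\le(1+\xi)L\|s\|$. Then (2.9) satisfies (3.3) with $\tau=p/((1+\xi)L)$, and Theorem 3.1 applies. For $f=\frac12\|F\|^2$, parameter (2.9) can fail (Example 4.3).

We finally turn to the other consistent reading of [14].

**Proposition 3.1** *Under Assumptions 3.1–3.3, Theorem 3.2 also holds in the trial-step reading.*

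*Proof* Lemma 3.1 and the verification of (3.3) are unchanged, so it suffices to prove (1.2). Now $\|s\|=r_{k-1}\to0$.

Suppose first that $\alpha_k=1$ for all large $k$, so that $d_k\to0$. By (2.2), $d_k+F_k$ is parallel to $s$ and $w^Td_k=-t_ks^TF_k$. The components of $F_k$ orthogonal and parallel to $s$ therefore have norms at most $\|d_k\|$ and $\|d_k\|/\tau$. Hence $F_k\to0$.

Otherwise, restrict $k$ to the infinite set on which $\alpha_{k-1}<1$. Whenever $\alpha_j<1$, inequality (3.1) and the rejection of $\alpha_j/\rho$ give

$$0\le-F_j^Td_j\le\frac{L+\sigma}{\rho}\,r_j\|d_j\|. \tag{3.5}$$

Taking $j=k-1$ and using $\|x_k-x_{k-1}\|\le\|s\|$, we get $s^TF_k=O(\|s\|^2)$.

Write $w=y+\gamma s$ with $\gamma\ge0$. Then $K_k\le(L+\gamma)/(m+\gamma)\le L/m$, and $w$ is bounded because $\varsigma=O(\|s\|)$. We have $a_k\|s\|\le(p-q)K_k\|w\|$ for (2.7), and $a_k=pK_k^2-q$ for (2.8). In both cases

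$$\|d_k+F_k\|\le K_k\|F_k\|+a_k\frac{|s^TF_k|}{\|s\|}=O(1).$$

Since $d_k+F_k$ is parallel to $s$, it follows that $F_k^T(d_k+F_k)=O(\|s\|)$. Also $F_k^Td_k=O(r_k)$, by (3.5) if $\alpha_k<1$ and by $\|d_k\|=r_k$ otherwise. Subtracting gives $\|F_k\|^2\to0$ along the chosen set. ∎

## 4 Numerical examples

These examples are not used in the proofs and can be checked by hand. Each satisfies Assumptions 3.1–3.3, with $f=\frac12\|F\|^2$, $\sigma=\frac12$ and $q=0$.

**Example 4.1** *(A mixed reading makes the theorem false.)* Keep (2.1) and (2.5)–(2.7), but use [14, (2.50)] without identifying $s$ with $\alpha_{k-1}d_{k-1}$:

$$d_k=-F_k+\beta_kd_{k-1},\qquad \beta_k=\frac{(w-t_ks)^TF_k}{d_{k-1}^Tw}. \tag{4.1}$$

Take $n=2$, $m=1/100$, $p=25$, $x_0=(1,0)^T$ and

$$F(x)=mx+\varepsilon\phi(x)(0,1)^T.$$

Here $\phi$ is smooth and compactly supported, equals $1$ at $x_0$, and vanishes on the disc $B=\{\|x\|\le0.995\}$. Put

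$$h_k=-\frac{F(z_k)^Td_k}{\|F(z_k)\|^2},\qquad D_k=\det(z_k,d_k)=\det(x_k,d_k).$$

For $\varepsilon=0$, the first two unit steps satisfy (2.3) strictly, with $z_0=x_1=0.99x_0$, $\beta_1\neq0$, $d_1=-F_1/4$ and $h_1=1/(4-m)$. Fix a sufficiently small $\varepsilon\ne0$. By continuity, $z_0,x_1,z_1\in B$ and $h_1\in[\frac15,\frac13]$. Moreover, $D_1=-\beta_1(1-mh_0)\varepsilon\ne0$.

Suppose inductively that $k\ge2$, that $x_{k-1},z_{k-1}\in B$, and that $h=h_{k-1}\in[\frac15,\frac13]$. Write $\alpha=\alpha_{k-1}$, $g=mz_{k-1}$ and $d_{k-1}=-hg+v$ with $v\perp g$. By (3.2), $x_k\in B$ and $\varsigma=m(1-m)(\|x_k\|^2-\|x_{k-1}\|^2)\le0$. Hence $w=ms$, $t_k=m/4$ and $\beta_k=-3/(4h)$, which gives

$$x_k=z_{k-1}-\alpha v,\qquad d_k=-\tfrac14g-bv,\qquad b=\frac3{4h}-m\alpha\ge2.$$

The line search gives $\alpha\|v\|^2\le2h\|g\|^2$. Therefore $\|g\|^2\le\|F_k\|^2\le1.01\|g\|^2$, and

$$-F_k^Td_k=\tfrac14\|g\|^2-mb\alpha\|v\|^2$$

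lies between $0.235\|g\|^2$ and $0.25\|g\|^2$. So the next line search terminates. Its step satisfies

$$\alpha_k\|d_k\|^2\le-2F(z_k)^Td_k\le-2m\,x_k^Td_k,$$

whence $\|z_k\|\le\|x_k\|$. Thus $z_k\in B$ and $F(z_k)=F_k+m\alpha_kd_k$. It follows that

$$0.23\le\frac{-F(z_k)^Td_k}{\|g\|^2}\le0.25,\qquad 1-\frac{\alpha_k}{200}\le\frac{\|F(z_k)\|^2}{\|g\|^2}\le1.01. \tag{4.2}$$

Hence $h_k\in[\frac15,\frac13]$, and the run is infinite.

Finally, $D_k=-(b+m\alpha/4)D_{k-1}$, so $\|d_k\|\ge|D_k|\ge2^{k-1}|D_1|$. As $\alpha_k\|d_k\|^2$ is bounded, $\sum\alpha_k<\infty$. By (4.2), $\|F(z_k)\|$ stays bounded away from zero. Since $\|F_{k+1}\|\ge\|F(z_k)\|$, (1.2) fails.

**Example 4.2** *(Breakdown.)* In Algorithm 2.1, take (2.7) with $p=\frac14$ and $\xi=\frac1{10}$, and let

$$F(u,v)=\big(\tfrac12u-v-2,\ u+\tfrac13v-3\big),\qquad x_0=(0,0).$$

Then $z_0=(2,3)$, $x_1=(2,0)$, $F_1=(-1,-1)$, $w=(\frac54,2)$ and $d_1=(-\frac{167}{160},1)$. Thus $F_1^Td_1=\frac7{160}>0$, and by monotonicity no step satisfies (2.3). For (2.7), the hypothesis that the sequence is generated cannot be omitted.

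Formula (4.1) with $y=F_k-F_{k-1}$ can even be undefined. For $F(u,v)=(u/3,2v)$ and $x_0=(9,\frac12)$, we get $d_0=(-3,-1)$, $x_1=(7,\frac32)$ and $y=(-\frac23,2)$. Whether $s$ is $x_1-x_0$ or $\alpha_0d_0$, we have $\varsigma<0$, so $w=y$ and $d_0^Tw=0$.

**Example 4.3** *(The second method without its spectral coefficient.)* In dimension one $x_{k+1}=z_k$, so all readings agree. Take $F(x)=2x$, $x_0=1$, $\rho=\frac14$, $\xi=1$, and (2.9) with $p=\frac12$. Then $x_1=\frac12$. If $0<x_k<x_{k-1}$, then

$$\varsigma=-2s(x_{k-1}+x_k)>0,\qquad w=-4x_{k-1},\qquad d_k=\frac{x_k}{4x_{k-1}}\,s.$$

Since $|d_k|\le x_k/4$, the unit step is accepted and $0<x_{k+1}<x_k$. Since $|d_k|\le|s|/4$, the total distance travelled is at most $\frac12\sum_{j\ge0}4^{-j}=\frac23$. Hence $F(x_k)\ge\frac23$ for every $k$, and [14, Theorem 3.2] fails for the printed parameter with $f=\frac12\|F\|^2$.

## 5 Conclusion

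The identity $H_ks=a_ks$ reduces the convergence of Algorithm 2.1 to condition (3.3), which uniform monotonicity gives at once for the first enhanced Dai–Liao method. Every infinite run then converges to the solution, with or without the spectral coefficient and without Lipschitz continuity. The same holds for the second method with its spectral coefficient. For Lipschitz $F$, these conclusions extend to the trial-step reading.
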